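\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\at}[1]{^{\langle #1\rangle}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\PEM}[1]{Population~$\mathrm{EM}_{#1}$}
\newcommand{\SEM}[1]{Sample-based~$\mathrm{EM}_{#1}$}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Harms of over-parameterization with EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the mixing weights of a Gaussian mixture, even when they are known, can remove spurious local maxima from the log-likelihood. This has been proved for symmetric mixtures of two Gaussians and, recently, for all mixtures on the line. We show that in higher dimensions the same over-parameterization can create spurious local maxima where the correct model has none. Our first examples extend the symmetric model to $k$ components whose means are sign changes of one vector. At low signal-to-noise ratio, Expectation Maximization (EM) with the known weights finds the truth from every starting point. Randomly initialized EM with estimated weights succeeds with probability at most $k2^{1-k}+o(1)$, where $k$ is any power of two. Our second examples are ordinary equal-weight mixtures in the plane, with no constraint on the means. There, every suboptimal stationary point of the correct model is a strict saddle, yet the over-parameterized model has a nondegenerate spurious local maximum.
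\end{abstract}

\section{Introduction}

Suppose that $y_1,\dots,y_n\in\R^d$ are drawn independently from the Gaussian mixture
\[
f^*=\sum_{j=1}^k w_j^*\,\mathcal N(\theta_j^*,I),
\]
and that the weights $w_j^*$ are known. There are two ways to estimate the means with the EM algorithm \cite{dlr}. In \emph{Model 1} the weights are held at their known values. In \emph{Model 2} they are estimated along with the means.

Xu, Hsu and Maleki \cite{xhm}, whose terminology we follow, discovered that the redundant parameters can help. For two components with means $\pm\theta^*$, population EM for Model 2 finds the truth from almost every starting mean, while EM for Model 1 can be trapped. Their simulations suggested that the advantage extends to general mixtures, and Balanov and Bendory \cite{bb} recently proved global convergence for Model 2 on every mixture on the line.

How far does the advantage go? Even if Model 2 fails on some hard instances, one could hope that it is always safe to use, in the sense that it has no spurious local maxima whenever Model 1 has none. We show that this hope is false, both with tied means as in the theory of \cite{xhm} and with free means as in its experiments.
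\begin{enumerate}
\item We replace the pair $\pm\theta^*$ by the orbit of $\theta^*\in\R^d$ under a group of $k$ coordinate sign changes. For generic weights and low signal-to-noise ratio (SNR), EM for Model 1 converges to the truth from every start. Randomly initialized EM for Model 2 succeeds with probability at most $k/2^d+o(1)$, and $d$ can be as large as $k-1$. The separation persists for large finite samples.
\item For these mixtures, the population log-likelihood of Model 1 has exactly one stationary point, while that of Model 2 has at least $2^d-k$ spurious local maximizers.
\item For every $k\ge8$ we construct an open set of equal-weight mixtures in $\R^2$, with free means, for which Model 1 has no spurious local maximizer and Model 2 has a nondegenerate one. The dimension is the smallest possible.
\end{enumerate}

\paragraph{Related work.}
Jin et al.\ \cite{jin} showed that Model 1 can have spurious local maxima when $k\ge3$, and Chen et al.\ \cite{chen} described their structure under separation. Weinberger and Bresler \cite{wb} analyzed Model 1 for two symmetric components with unequal weights. The strongest result that we know for Model 2 is \cite[Theorems 3.4 and 3.6]{bb}: on the line, every suboptimal stationary point with positive weights is a strict saddle, and population EM converges to the true density from any positive weights and distinct means. A few simulations in \cite{xhm} favor Model 1, but they concern mixtures on the line, so they do not reflect traps in the population landscape.

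Adding components is a different form of over-parameterization, and it gives global convergence of gradient EM under separation \cite{zhou}. Known limitations of over-parameterized models include slow convergence, larger statistical error and finite-sample local maxima \cite{dwivedi,zhang,bb}. To our knowledge, no earlier example has a population landscape that is free of spurious maxima with the known weights and acquires one when they are estimated.

Our tied model is an instance of orbit recovery. Fan et al.\ \cite{fan} studied its landscape for known uniform weights, and found spurious maxima for cyclic shifts. Abbe et al.\ \cite{abbe} proposed an EM algorithm that also estimates the distribution of the shifts. We use the principle, developed in \cite{fan,kb}, that likelihood maximization at low SNR matches moments one at a time. We also use Lindsay's gradient function \cite{lindsay} and a variation-diminishing argument in the style of Karlin \cite{karlin}. These two tools underlie \cite{bb} as well.

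\section{Theoretical results}

\subsection{Sample-based EM and Population EM}

Write $\phi$ for the standard Gaussian density in any dimension, $\phi_\theta=\phi(\cdot-\theta)$, and $\E_*$ for expectation over $y\sim f^*$. A fitted mixture $f=\sum_jw_j\phi_{\theta_j}$ has responsibilities, population log-likelihood and loss
\[
\psi_j=w_j\phi_{\theta_j}/f,\qquad L=\E_*\log f,\qquad \K=\mathrm{KL}(f^*\|f)=\text{const}-L .
\]
A local maximizer of $L$ is \emph{spurious} if $\K>0$ there, and \emph{nondegenerate} if its Hessian is negative definite. A stationary point is a \emph{strict saddle} if the Hessian of $L$ has a positive eigenvalue. Otherwise it is a \emph{second-order point}.

\paragraph{Free means.} When the means are unconstrained, the EM updates are
\[
\theta_j^+=\E_*[\psi_j\,y]/\E_*[\psi_j],\qquad w_j^+=\E_*[\psi_j].
\]

\paragraph{Tied means.} A \emph{sign group} is a group $G$ of $k$ matrices $g=\mathrm{diag}(g_1,\dots,g_d)$ with $g_i=\pm1$, such that the characters $\chi_i(g)=g_i$ are nonconstant and pairwise distinct. The tied model is $f=\sum_{g\in G}w_g\phi_{g\theta}$. For $d=1$ it is the symmetric model of \cite{xhm}. The EM updates are
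\begin{equation}\label{eq:em}
\theta^+=\E_*\Big[\sum_g\psi_g\,gy\Big]=\theta+\nabla_\theta L,\qquad w_g^+=\E_*[\psi_g].
\end{equation}

\PEM{1} fixes $w=w^*$ and updates only the means. \PEM{2} uses both updates. In the tied model it starts from uniform weights, as in \cite{xhm}. \SEM{1} and \SEM{2} replace $\E_*$ by the average over $y_1,\dots,y_n$.

\subsection{Main theoretical results}

We begin with tied means. Let $\alpha_i(w)=\sum_gw_gg_i$. Fix a sign group $G$, positive weights $w^*$ and a vector $\xi\in\R^d$ such that
\begin{equation}\label{eq:generic}
m_i:=\alpha_i(w^*)\,\xi_i\neq0\qquad\text{for all }i .
\end{equation}
The true parameters are $w^*$ and $\theta^*=\eps\xi$, so that $\E_*y=\eps m$. Condition \eqref{eq:generic} holds for generic $(w^*,\xi)$. For $d=1$ it says that $\theta^*\ne0$ and that the two weights differ.

\begin{theorem}\label{thm:one}
For all small $\eps>0$, the only stationary point of the log-likelihood of Model 1 is $\theta^*$. From every $\theta\at0\in\R^d$, \PEM{1} converges to $\theta^*$, eventually at a geometric rate.
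\end{theorem}

This is consistent with the failure of Model 1 in \cite[Theorem 1]{xhm}, where $\theta^*$ is fixed and the weights approach $1/2$.

For Model 2, the global maximizers have $\theta\in G\theta^*$. We call a run a \emph{success} if $\theta\at t$ has a limit point in $G\theta^*$, and we write $P_1$ and $P_2$ for the success probabilities of the two population algorithms under a random $\theta\at0$. The set $G\theta^*$ meets exactly $k$ of the $2^d$ open orthants. We call the other orthants \emph{wrong}. Every point of a wrong orthant is at distance at least $\min_i|\theta_i^*|$ from $G\theta^*$.

\begin{theorem}\label{thm:two}
Fix $\theta\at0$ with no zero coordinate. For all small $\eps>0$, \PEM{2} never leaves the open orthant of $\theta\at0$. Consequently, if $\theta\at0$ is drawn from $f^*$, or from any fixed density that gives all orthants equal mass, then
\[
\lim_{\eps\to0}P_1=1\qquad\text{and}\qquad\limsup_{\eps\to0}P_2\le\frac{k}{2^d}.
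\]
\end{theorem}

The reason for the disparity is the following. At low SNR, the likelihood first tries to match the mean of the data, which requires
\[
\alpha_i(w)\,\theta_i=\eps m_i\qquad(i=1,\dots,d).
\]
When $w=w^*$, these equations determine $\theta$. When $w$ is free, each equation describes a hyperbola with two branches, and the solutions fall into $2^d$ families. The second moment can expose a wrong family, but only at a cost of order $\eps^4$. Moving between families costs order $\eps^2$. The first moment therefore guides Model 1 and confines Model 2. The obstruction belongs to the landscape and does not depend on the initial weights.

\begin{theorem}\label{thm:landscape}
For all small $\eps>0$, the log-likelihood of Model 2, with $w$ ranging over the closed simplex, has a spurious local maximizer in each of the $2^d-k$ wrong orthants. These maximizers have $\K=O(\eps^4)$, and every continuous path from one of them to a global maximizer passes through a point with $\K\ge\frac12\eps^2\min_im_i^2$.
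\end{theorem}

\begin{remark}
The proof of global convergence in \cite{xhm} starts by showing that \PEM{2} conserves the sign of $\ip{\theta,\theta^*}$. This is harmless there, since both signs lead to a global maximizer. Theorem~\ref{thm:two} shows that $d$ signs are conserved, while relabeling the components accounts for only $k$ sign patterns. Insensitivity to relabeling, which \cite{xhm} proposes as the source of the benefit, still holds here and does not suffice.
\end{remark}

One may suspect that the constraint on the means is responsible for the reversal. The next theorem shows that a reversal also occurs with no constraint.

\begin{theorem}\label{thm:free}
Let $k\ge8$, $d=2$ and $w_j^*=1/k$, and let the means be free. There is a nonempty open set of true means $(\theta_1^*,\dots,\theta_k^*)\in(\R^2)^k$ for which the following hold.
\begin{itemize}
\item[(a)] In Model 1, every stationary point other than the $k!$ permutations of the true means is a strict saddle.
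\item[(b)] Model 2 has a nondegenerate spurious local maximizer with distinct means and positive weights. \PEM{2} converges to it from all nearby means and weights.
\end{itemize}
\end{theorem}

\begin{remark}
By \cite{bb}, part (b) is impossible for $d=1$. We do not know the smallest possible $k$. Theorem~\ref{thm:free} concerns the landscape and local attraction, and we do not compute success probabilities for free means. In all of our examples the components overlap heavily, and the smallness thresholds are not explicit.
\end{remark}

Finally, the separation in the tied model is not an artifact of infinite samples.

\begin{theorem}\label{thm:sample}
In the setting of Theorem~\ref{thm:two}, fix $\theta\at0$ and then a small $\eps>0$. With probability tending to one as $n\to\infty$, \SEM{1} converges from every start to the maximum likelihood estimate of Model 1, while \SEM{2} started at $\theta\at0$ never leaves its orthant. That estimate converges in probability to $\theta^*$.
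\end{theorem}

\subsection{Roadmap of the proof for Theorem \ref{thm:two}}

Let $c_*=\frac12\min_im_i^2$. The first lemma says that the coordinate hyperplanes are walls of height at least $c_*\eps^2$, and that EM cannot jump over them.

\begin{lemma}\label{lem:wall}
If $\theta_i=0$ for some $i$, then $\K\ge c_*\eps^2$ for all $w$. If an iterate of \PEM{2} has $\K<c_*\eps^2$, then all later iterates lie in its orthant.
\end{lemma}

It remains to follow EM until the loss falls below the walls, which takes order $1/\eps$ steps. Give functions on $G$ the inner product $\ip{a,b}=k^{-1}\sum_ga_gb_g$, so that $1,\chi_1,\dots,\chi_d$ are orthonormal. Put $a_g=kw_g-1$. Then $\alpha_i=\alpha_i(w)=\ip{a,\chi_i}$.

\begin{lemma}\label{lem:expand}
As $\rho:=|\theta|+\|a\|+\sqrt\eps\to0$,
\begin{align}
\K&=\sum_i\Big[\tfrac12(\alpha_i\theta_i-\eps m_i)^2+\tfrac14\theta_i^4\Big]+O(\rho^5),\label{eq:K}\\
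\theta_i^+&=\theta_i-\theta_i^3+\alpha_i(\eps m_i-\alpha_i\theta_i)+O(\rho^4),\label{eq:theta}\\
a^+&=a+\sum_i\theta_i(\eps m_i-\alpha_i\theta_i)\chi_i+O(\|a\|\rho^3+\eps\rho^2).\label{eq:a}
\end{align}
\end{lemma}

At first the weights stay nearly uniform, and each $\theta_i$ decays like $t^{-1/2}$ without changing sign. Once $\theta_i$ and $\alpha_i$ are both of order $\sqrt\eps$, each coordinate follows a planar gradient flow.

\begin{lemma}\label{lem:flow}
Let $\mu>0$ and $V_\mu(x,z)=\frac12(xz-\mu)^2+\frac14x^4$. The solution of $(\dot x,\dot z)=-\nabla V_\mu$ from any point with $x>0$ and $z\ge0$ exists for all positive times, keeps $x>0$, and has $V_\mu\to0$.
\end{lemma}

Appendix~\ref{app:two} proves these lemmas and joins the stages.

\subsection{Roadmap of the proof for Theorem \ref{thm:free}}

We place the $k$ true means in \emph{columns} above distinct points $u_1,\dots,u_r$ of the horizontal axis. Column $i$ holds either the single mean $(u_i,0)$ or the pair $(u_i,\pm\beta_i)$. Since Model 1 knows that each component has weight $1/k$, the horizontal marginal tells it how many components belong in each column.

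\begin{lemma}\label{lem:benign}
For each $k$ there is $\eta_0>0$ with the following property. Given distinct $u_1,\dots,u_r\in[-\eta_0,\eta_0]$ and a choice of which columns are pairs, there is $\beta_0>0$ such that Theorem~\ref{thm:free}(a) holds whenever all $\beta_i\in(0,\beta_0)$.
\end{lemma}

Model 2 cannot count in this way. It can cover a narrow pair with one component of double weight, which leaves it with a spare component. We use three wider pairs to shape the residual so that the spare component settles at a point outside all of the columns.

\begin{lemma}\label{lem:trap}
Let $k\ge8$, $r=k-4$ and $u_i=\eta t_i$, where $(t_1,\dots,t_r)=(-1,0,1,-2,-3,\dots)$. Let the first four columns be pairs. There are $b_1,b_2,b_3>0$ such that Theorem~\ref{thm:free}(b) holds with $\beta_i=\eps b_i$ for $i\le3$ and $\beta_4=\sqrt s$, provided that first $\eta$, then $\eps$, and then $s$ is chosen small enough.
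\end{lemma}

Both lemmas are proved in Appendix~\ref{app:free}.

\section{Examples}

\subsection{Products of two-component mixtures}

The bound $k/2^d$ equals one only when $G$ contains all sign changes. If in addition $w^*$ is a product distribution, then \eqref{eq:em} splits into $d$ copies of the two-component recursion, and $P_2=1$ by \cite[Theorem 2]{xhm}. For every other sign group, the analogue of that theorem fails at low SNR.

\subsection{Mixtures of four or more Gaussians}

The smallest failure has $k=4$ and $d=3$. The means are the vertices of a tetrahedron,
\[
(\theta_1,\theta_2,\theta_3),\quad(\theta_1,-\theta_2,-\theta_3),\quad(-\theta_1,\theta_2,-\theta_3),\quad(-\theta_1,-\theta_2,\theta_3),
\]
and \PEM{2} fails when the initial product $\theta_1\theta_2\theta_3$ has the wrong sign.

More generally, let $k=2^p$. Index $d=k-1$ coordinates by the nonzero $i\in\mathbb F_2^p$, and let $b\in\mathbb F_2^p$ act by $g_i=(-1)^{b\cdot i}$. Condition \eqref{eq:generic} holds for $\xi=(1,\dots,1)$ and $w_g^*=\frac1{2k}+\frac12\mathbf 1\{g=I\}$. Table~\ref{tab} lists the resulting guarantees.

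\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|c|c|}
\hline
Number of components & $2$ & $4$ & $8$ & $16$ & $k=2^p$\\
\hline\hline
$P_1$ (known weights) & $1$ & $1$ & $1$ & $1$ & $1$\\
\hline
$P_2$ (estimated weights) & $1$ & $\le1/2$ & $\le1/16$ & $\le1/2048$ & $\le k2^{1-k}$\\
\hline
\end{tabular}
\caption{Success probabilities as $\eps\to0$, from Theorem~\ref{thm:two} and, for $k=2$, from \cite{xhm}.}
\label{tab}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{abbe} E.~Abbe, T.~Bendory, W.~Leeb, J.~Pereira, N.~Sharon and A.~Singer. Multireference alignment is easier with an aperiodic translation distribution. arXiv:1710.02793, 2017.
\bibitem{bb} A.~Balanov and T.~Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
\bibitem{chen} Y.~Chen, D.~Song, X.~Xi and Y.~Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040, 2020.
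\bibitem{dlr} A.~P.~Dempster, N.~M.~Laird and D.~B.~Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B}, 39:1--38, 1977.
\bibitem{dwivedi} R.~Dwivedi, N.~Ho, K.~Khamaru, M.~J.~Wainwright, M.~I.~Jordan and B.~Yu. Singularity, misspecification and the convergence rate of EM. \emph{Ann. Statist.}, 48, 2020.
\bibitem{fan} Z.~Fan, Y.~Sun, T.~Wang and Y.~Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. arXiv:2004.00041, 2020.
\bibitem{jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J.~Wainwright and M.~I.~Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. In \emph{NeurIPS}, 2016.
\bibitem{karlin} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{kb} A.~Katsevich and A.~S.~Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202, 2020.
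\bibitem{lindsay} B.~G.~Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.}, 11:86--94, 1983.
\bibitem{wb} N.~Weinberger and G.~Bresler. The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. arXiv:2103.15653, 2021.
\bibitem{xhm} J.~Xu, D.~Hsu and A.~Maleki. Benefits of over-parameterization with EM. In \emph{NeurIPS}, 2018. arXiv:1810.11344.
\bibitem{zhang} Y.~Zhang, M.~Zhou, W.~Xu, M.~Fazel and S.~S.~Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.
\bibitem{zhou} M.~Zhou, W.~Xu, M.~Fazel and S.~S.~Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

We use three standard facts throughout the appendices.
\begin{itemize}
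\item On compact parameter sets, $\log f$, the ratios $\phi_\theta/f$ and all their parameter derivatives are bounded by functions $Ce^{C|y|}$. Hence $L$ and the EM maps are smooth jointly in the fitted and true parameters. The same bounds justify our limits and Taylor expansions under integral signs.
\item The functions $\partial_\theta^\gamma\phi_\theta$, for distinct pairs of a point $\theta$ and a multi-index $\gamma$, are linearly independent. In particular, $\K=0$ only if the fitted and true mixing distributions agree.
\item An EM step from $(\theta,w)$ maximizes the concave function $Q(\theta',w')=\E_*\sum_j\psi_j\log(w_j'\phi_{\theta_j'})$, where $\psi_j$ is computed at $(\theta,w)$. By Jensen's inequality,
\begin{equation}\label{eq:Q}
L(\theta',w')-L(\theta,w)\ge Q(\theta',w')-Q(\theta,w).
\end{equation}
\end{itemize}
The following use of Stein's identity appears for equal weights in \cite{chen}.

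\begin{lemma}\label{lem:zero}
Suppose that every true mean has $i$th coordinate zero. With tied or free means and positive weights, if the gradient of $L$ in the mean parameters vanishes, then every fitted mean has $i$th coordinate zero.
\end{lemma}

\begin{proof}
Let $h(y)=\sum_j\psi_j(y)\theta_{ji}$, so that $\partial h/\partial y_i=\sum_j\psi_j\theta_{ji}^2-h^2$. Both models allow us to scale the $i$th coordinates of all means by a common factor. The derivative of $L$ in that direction is
\[
\E_*\Big[y_ih-\sum_j\psi_j\theta_{ji}^2\Big]=-\E_*[h^2],
\]
by Stein's identity. So $h\equiv0$, that is, $\sum_jw_j\theta_{ji}\phi_{\theta_j}\equiv0$. Grouping equal means and using linear independence gives the claim.
\end{proof}

We now prove the theorem. For small $\eps$, \eqref{eq:em} gives $|\theta_i^+|\le\E_*|y_i|\le\sqrt2$. So all stationary points, and all iterates after the first step, lie in $\mathcal B=[-2,2]^d$.

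At $\eps=0$, Lemma~\ref{lem:zero} shows that the only stationary point is $0$. The score there is $(\alpha_i(w^*)y_i)_i$, so the Hessian is $-\mathrm{diag}(\alpha_i(w^*)^2)$, which is negative definite. By smooth dependence on $\eps$, there is a ball $U$ about $0$ such that, for small $\eps$, $L$ is strictly concave on $U$ and has no stationary point in $\mathcal B\setminus U$. Thus $\theta^*$ is the only stationary point.

The Hessian of $Q$ in $\theta'$ is $-I$. By \eqref{eq:Q}, each step therefore increases $L$ by at least $\frac12|\theta^+-\theta|^2=\frac12|\nabla_\theta L|^2$. Every limit point of the iterates is thus stationary, and $\theta\at t\to\theta^*$. The Jacobian of the update at $\theta^*$ is close to $I-\mathrm{diag}(\alpha_i(w^*)^2)$, whose norm is less than one. This gives the geometric rate. \qed

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

\subsection{Proof of Lemma \ref{lem:wall}}

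If $\theta_i=0$, then $y_i$ is standard Gaussian under $f$. The variational inequality for relative entropy gives, for every $\lambda\in\R$,
\[
\K\ge\lambda\E_*y_i-\log\E_fe^{\lambda y_i}=\lambda\eps m_i-\lambda^2/2 .
\]
Taking $\lambda=\eps m_i$ proves the first claim.

Since $Q$ is concave and is maximized at the next iterate, it is at least its starting value on the whole segment between consecutive iterates. By \eqref{eq:Q}, the loss on that segment is at most its starting value. If this value is below $c_*\eps^2$, the segment meets no hyperplane $\theta_i=0$. Induction finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:expand}}

We compute Taylor expansions, giving $\theta$ and $a$ degree one and $\eps$ degree two. Let $\E_0$ denote expectation under $\phi$. Put $\ell=f/\phi$ and $\ell^*=f^*/\phi$. By orthonormality of $1,\chi_1,\dots,\chi_d$ and $\ip{a,1}=0$,
\[
\ell=\frac1k\sum_g(1+a_g)e^{y\cdot g\theta-|\theta|^2/2}=1+\ell_2+\ell_3+O(\rho^4),\qquad \ell^*=1+\eps\,m\cdot y+O(\rho^4).
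\]
Here $\ell_j$ has degree $j$, and
\[
\ell_2=\sum_i\alpha_i\theta_iy_i+\frac12\sum_i\theta_i^2(y_i^2-1).
\]
Since $\E_0\ell\equiv1$, we have $\E_0\ell_2=\E_0\ell_3=0$. Now
\[
\K=\E_0[\ell^*\log(\ell^*/\ell)-\ell^*+\ell]=\tfrac12\E_0(\ell_2-\eps\,m\cdot y)^2+O(\rho^5),
\]
which is \eqref{eq:K}. Differentiating this Taylor expansion and using $\theta^+=\theta-\nabla_\theta\K$ gives \eqref{eq:theta}.

For the weights, $\ell^*/\ell-1=\eps\,m\cdot y-\ell_2-\ell_3+O(\rho^4)$, and so
\[
a_g^+-a_g=(1+a_g)\,\E_0\Big[(\ell^*/\ell-1)e^{y\cdot g\theta-|\theta|^2/2}\Big]=\sum_ig_i\theta_i(\eps m_i-\alpha_i\theta_i)+O(\rho^4).
\]
The remainder is smooth in $(\theta,a,\eps)$ and has no Taylor terms of degree below four. Its derivatives in $a$ and in $\eps$ are therefore $O(\rho^3)$ and $O(\rho^2)$, respectively. It vanishes when $a=0$ and $\eps=0$, because then $\E_*\psi_g$ does not depend on $g$. Integrating along the segment from $(\theta,0,0)$ to $(\theta,a,\eps)$ gives \eqref{eq:a}. \qed

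\subsection{Proof of Lemma \ref{lem:flow}}

Write $V=V_\mu$. Along the flow, $\int|\nabla V|^2$ is at most the initial value of $V$, so the solution does not blow up in finite time. The product $P=xz$ satisfies
\[
\dot P=\mu(x^2+z^2)-P(2x^2+z^2).
\]
This is positive when $0\le P<\mu/2$ and $(x,z)\ne0$. Hence $P>0$ at all positive times, and $P$ is bounded away from zero after time $1$. In particular $x$ never vanishes.

Since $V$ is nonincreasing, $x$ and $P$ are bounded. Take a sequence of times tending to infinity along which $\nabla V\to0$. The identity $x^2\partial_xV=x^5+P\,\partial_zV$ gives $x\to0$ along this sequence, and hence $z=P/x\to\infty$. Then $\partial_xV=x^3+z(P-\mu)\to0$ forces $P\to\mu$. So $V\to0$ along the sequence, and by monotonicity along the whole flow. \qed

\subsection{Following the iterates}

Let $\sigma_i=\sgn\theta_i\at0$. Constants denoted by $C$ depend only on $G$, $w^*$ and $\xi$.

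\paragraph{Stage 1: the recursion at $\eps=0$.}
The weights remain uniform. Let $\bar g_i(y)=\sum_g\psi_g(y)g_i\in(-1,1)$. Stein's identity gives
\[
\theta_i^+=\E_0[y_i\bar g_i]=\theta_i\,\E_0[1-\bar g_i^2].
\]
Thus signs are preserved and the iterates are bounded. Their limit points are stationary as in Appendix~\ref{app:one}, so $\theta\at t\to0$ by Lemma~\ref{lem:zero}.

The remainder in \eqref{eq:theta} now vanishes when $\theta_i=0$, so $\theta_i^+=\theta_i(1-\theta_i^2+O(|\theta|^3))$. Eventually $M=\max_i|\theta_i|$ satisfies $M^+\le M-M^3/2$, whence $M=O(t^{-1/2})$. Then $u=\theta_i^{-2}$ satisfies $u^+=u+2+O(ut^{-3/2})$. Since $\sum t^{-3/2}<\infty$, this gives first $u=O(t)$ and then $u\sim2t$. Therefore
\begin{equation}\label{eq:stage1}
\sqrt t\,\sigma_i\theta_i\at t\to1/\sqrt2 .
\end{equation}

\paragraph{Stage 2: up to time $\tau/\eps$.}
We choose a large $T$, then a large $B\ge1$, and then a small $\tau>0$ with $B\tau\le1$. We claim that, for small $\eps$ and $T\le t\le\tau/\eps$,
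\begin{equation}\label{eq:ind}
\tfrac12\le\sqrt t\,\sigma_i\theta_i\at t\le1\quad\text{for all }i,\qquad\|a\at t\|\le B\eps\sqrt t .
\end{equation}
The first $T$ iterates depend smoothly on $\eps$. By Stage 1 and \eqref{eq:stage1}, they stay in the initial orthant for small $\eps$, and \eqref{eq:ind} holds at $t=T$ once $B$ is large.

Assume \eqref{eq:ind} at some time $t\le\tau/\eps$. Then $\rho\le(\sqrt d+2)/\sqrt t$. By \eqref{eq:theta}, $x=\sigma_i\theta_i$ satisfies
\[
|x^+-(x-x^3)|\le C(B\tau)^2t^{-3/2}+Ct^{-2}\le\tfrac1{10}t^{-3/2}
\]
for large $T$ and small $\tau$. The map $x\mapsto x-x^3$ is increasing on $[0,t^{-1/2}]$, so for large $T$,
\[
\tfrac12(t+1)^{-1/2}\le\tfrac12t^{-1/2}-\big(\tfrac18+\tfrac1{10}\big)t^{-3/2}\le x^+\le t^{-1/2}-\tfrac9{10}t^{-3/2}\le(t+1)^{-1/2}.
\]
The linear map $a\mapsto a-\sum_i\theta_i^2\ip{a,\chi_i}\chi_i$ has norm at most one. So \eqref{eq:a} gives
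\[
\|a^+\|\le(1+Ct^{-3/2})\|a\|+\frac{C\eps}{\sqrt t}\le B\eps\Big(\sqrt t+\frac Ct+\frac{C}{B\sqrt t}\Big)\le B\eps\sqrt{t+1}
\]
for large $T$ and $B$. This proves \eqref{eq:ind}.

We also need the sign of $b=\sigma_i\sgn(m_i)\alpha_i$. By \eqref{eq:a} and \eqref{eq:ind},
\[
b^+\ge(1-\theta_i^2)b+\eps|m_i\theta_i|-\frac{CB\eps}t\ge\min(b,0)+\frac{\eps|m_i|}{4\sqrt t}
\]
for $T'\le t\le\tau/\eps$, where $T'\ge T$ does not depend on $\eps$. At time $T'$ we have $b\ge-B\eps\sqrt{T'}$. Since $\sum t^{-1/2}$ diverges, $b$ becomes positive within a number of steps that does not depend on $\eps$, and it then stays positive. In particular $b>0$ at time $t_1=\lfloor\tau/\eps\rfloor$ for small $\eps$.

\paragraph{Stage 3: falling below the walls.}
Rescale by setting
\[
x_i=\sigma_i\theta_i/\sqrt\eps,\qquad z_i=\sigma_i\sgn(m_i)\alpha_i/\sqrt\eps,\qquad \zeta=\Big(a-\sum_i\alpha_i\chi_i\Big)/\sqrt\eps .
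\]
At time $t_1$ these variables are bounded uniformly in $\eps$, with $x_i\ge1/(2\sqrt\tau)$ and $z_i>0$. Given any sequence $\eps\to0$, pass to a subsequence along which their values at time $t_1$ converge. On bounded sets, Lemma~\ref{lem:expand} reads
\[
(x_i,z_i)^+=(x_i,z_i)-\eps\nabla V_{|m_i|}(x_i,z_i)+O(\eps^{3/2}),\qquad\zeta^+=\zeta+O(\eps^{3/2}),
\]
\[
\K/\eps^2=\sum_iV_{|m_i|}(x_i,z_i)+O(\sqrt\eps).
\]
This is an Euler scheme with step $\eps$. By the discrete Gr\"onwall inequality it converges, uniformly on bounded intervals of rescaled time, to the flows of Lemma~\ref{lem:flow} with $\zeta$ constant. Choose $S$ such that these flows have $\sum_iV_{|m_i|}<c_*$ at time $S$. Each $x_i$ has a positive lower bound on $[0,S]$. So, for small $\eps$ in the subsequence,
\begin{equation}\label{eq:below}
\text{the iterates stay in the initial orthant up to a time at which }\K<c_*\eps^2 .
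\end{equation}
The sequence was arbitrary, so \eqref{eq:below} holds for all small $\eps$. Lemma~\ref{lem:wall} gives the first claim of the theorem.

For each $\theta\at0$ in a wrong orthant, the indicator of success therefore tends to zero as $\eps\to0$. For a fixed initial density, dominated convergence gives $\limsup P_2\le k/2^d$. The case $\theta\at0\sim f^*$ follows because $f^*\to\phi$ in total variation. The claim about $P_1$ is Theorem~\ref{thm:one}. \qed

\section{Proof of Theorem \ref{thm:landscape}}

Fix an orthant with signs $\sigma_i$, and set
\[
\alpha_i=\frac{\sigma_i\sgn(m_i)}{2d},\qquad w_g=\frac1k\Big(1+\sum_i\alpha_ig_i\Big),\qquad\theta_i=\frac{\eps m_i}{\alpha_i}.
\]
These are positive weights with $\alpha_i(w)=\alpha_i$, and $\theta$ lies in the orthant. Both $f/\phi$ and $f^*/\phi$ equal $1+\eps\,m\cdot y+O(\eps^2)$, so $\K=O(\eps^4)$ at this point.

The bound $\log(f/\phi)\le|y||\theta|-|\theta|^2/2$ shows that $\K\to\infty$ as $|\theta|\to\infty$, uniformly in $w$. So $\K$ attains its minimum over the product of the closed orthant and the simplex. This minimum is $O(\eps^4)$, which is below $c_*\eps^2$ for small $\eps$. By Lemma~\ref{lem:wall} it is attained in the open orthant, and hence at a local maximizer of $L$. In a wrong orthant $\theta\notin G\theta^*$, so the maximizer is spurious. A path from it to a global maximizer must cross a hyperplane $\theta_i=0$, where $\K\ge c_*\eps^2$. \qed

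\section{Proof of Theorem \ref{thm:free}}\label{app:free}

For a fitted density $f$, let $D(\theta)=\int f^*\phi_\theta/f$ be the gradient function. With all weights equal to $1/k$,
\begin{equation}\label{eq:hess}
\nabla_{\theta_j}L=\frac1k\nabla D(\theta_j),\qquad
\nabla^2L[h,h]=\frac1k\sum_jh_j^\top\nabla^2D(\theta_j)h_j-\E_*\bigg[\Big(\sum_j\frac{h_j\cdot\nabla\phi_{\theta_j}}{kf}\Big)^2\bigg].
\end{equation}
Gradients and primes on $\phi_\theta$ always refer to $\theta$.

\subsection{Two facts about Model 1}

\begin{lemma}\label{lem:bounded}
Let $d\le2$ and let all weights be $1/k$. If the true means have norm at most $M$, then the stationary points of Model 1 are bounded in terms of $M$ and $k$.
\end{lemma}

\begin{proof}
At a stationary point, $\theta_j=\E_*[\psi_jy]/\E_*[\psi_j]$. Jensen's inequality gives
\[
e^{|\theta_j|^2}\E_*\psi_j\le\E_*[\psi_je^{\theta_j\cdot y}]\le e^{M|\theta_j|+|\theta_j|^2/2}.
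\]
On the other hand $\psi_j\ge e^{-|y-\theta_j|^2/2}/k$, so $\E_*\psi_j\ge e^{-(|\theta_j|+M)^2/4}/(2k)$. Hence $\frac12|\theta_j|^2-M|\theta_j|-\frac14(|\theta_j|+M)^2\le\log(2k)$, which bounds $|\theta_j|$.
\end{proof}

Katsevich and Bandeira \cite{kb} studied the critical points of the low-SNR moment-matching problems on the line. We need a statement about the likelihood itself that allows repeated true means.

\begin{lemma}\label{lem:line}
For each $k$ there is $\eta_0>0$ such that the following holds when $d=1$ and all weights are $1/k$. If the true means, not necessarily distinct, lie in $[-\eta_0,\eta_0]$, then every second-order point of Model 1 is a permutation of them.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:zero} and \ref{lem:bounded} and compactness, all stationary points tend to zero as $\eta_0\to0$. So the true and fitted means lie in an interval $J$ that shrinks to $\{0\}$, and
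\[
\Lambda(s,t):=\int\frac{\phi_s'\phi_t'}{f}\ \longrightarrow\ \partial_s\partial_te^{st}=\sum_{i\ge0}\frac{i+1}{i!}(st)^i,
\]
locally uniformly with all derivatives.

\emph{Positive determinants.} Let $l<2k$. Take $s_0\le\dots\le s_l$ and $t_0<\dots<t_l$ in $J$, with no three $s_i$ equal. Call row $i$ \emph{repeated} if $s_i=s_{i-1}$. Consider the matrix $[\Lambda(s_i,t_j)]$, with $\partial_s\Lambda$ in place of $\Lambda$ in repeated rows. Its determinant is a positive multiple of the determinant of the divided differences $\Lambda[s_0,\dots,s_i;t_0,\dots,t_j]$. The latter matrix tends uniformly to $\mathrm{diag}((i+1)/i!)$. So all these determinants are positive when $\eta_0$ is small.

\emph{Counting signs.} Suppose that a second-order point is not a permutation of the truth. Then the integer-valued step function
\[
\Phi(t)=\#\{j:\theta_j\le t\}-\#\{j:\theta_j^*\le t\}
\]
is not identically zero. We have $f^*-f=k^{-1}\int\phi_t'\,\Phi(t)\,dt$, and therefore $D'(s)=k^{-1}\int\Lambda(s,t)\Phi(t)\,dt$.

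Split $\{\Phi\neq0\}$ into consecutive nonempty sets $I_0<\dots<I_l$ on which $\Phi$ has alternating signs $c_i=(-1)^ic_0$. Note that $l<2k$. Let $s_i=\inf I_i$ if $c_i=1$, and $s_i=\sup I_i$ if $c_i=-1$. The function $\Phi$ jumps upward at $s_i$, so $s_i$ is a fitted mean and $D'(s_i)=0$.

The $s_i$ are nondecreasing. Equality $s_i=s_{i-1}$ requires $c_i=1$ and a jump of at least two. In that case two fitted means equal $s_i$. Moving them in opposite directions in \eqref{eq:hess} gives $D''(s_i)\le0$.

Let $\Gamma_{ij}=k^{-1}\int_{I_j}\Lambda(s_i,t)|\Phi(t)|\,dt$, again with $\partial_s\Lambda$ in repeated rows. By multilinearity in the columns, $\det\Gamma>0$. For the same reason, the minor $\Gamma^{(i)}$ obtained by deleting column $0$ and a repeated row $i$ is positive. The vector $\Gamma c$ has entry $D''(s_i)$ in each repeated row and zero elsewhere. Cramer's rule for $c_0$, multiplied by $c_0$, gives
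\[
\det\Gamma=\sum_{i\text{ repeated}}(-1)^ic_0\,D''(s_i)\,\Gamma^{(i)}=\sum_{i\text{ repeated}}D''(s_i)\,\Gamma^{(i)}\le0 .
\]
This is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:benign}}

From now on, data points are written $y=(x,z)$ and means $\theta=(u,v)$. Let $\pi_i\in\{1/k,2/k\}$ be the weight of column $i$, and let $f_0(x)=\sum_i\pi_i\phi_{u_i}(x)$. For functions of $x$ alone we use the inner product $\ip{p,\tilde p}=\int p\tilde p/f_0$ and its norm.

Take $\eta_0$ from Lemma~\ref{lem:line}. Suppose the claim fails. Then there is a sequence of true mixtures with all $\beta_i\to0$, at arbitrary relative rates, each with a second-order point that is not a permutation of the truth. We pass to subsequences freely.

\paragraph{The limit has the correct columns.}
By Lemma~\ref{lem:bounded}, the second-order points converge to a second-order point for the true density $f_0(x)\phi(z)$. Its means lie on the horizontal axis by Lemma~\ref{lem:zero}. By Lemma~\ref{lem:line} they are the points $(u_i,0)$, with the correct multiplicities.

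After relabeling, the fitted means are therefore $c_i$ for single columns and $c_i\pm\delta_i$ for pairs, where $c_i\to(u_i,0)$ and $\delta_i\to0$. For pairs put $S_i=\delta_i\delta_i^\top$ and $S_i^*=\mathrm{diag}(0,\beta_i^2)$. For single columns put $S_i=S_i^*=0$. Let $\nu>0$ be the Euclidean norm of $(c_i-(u_i,0),\,S_i-S_i^*)_{i\le r}$. We may assume that this vector divided by $\nu$ converges to a unit vector $(\dot c_i,\dot S_i)_{i\le r}$.

\paragraph{Linearization.}
With $S=\delta\delta^\top$, we have
\[
\phi_{c+\delta}(y)+\phi_{c-\delta}(y)=2\phi_c(y)\,e^{-\mathrm{tr}\,S/2}\cosh\sqrt{(y-c)^\top S(y-c)},
\]
and the right side is a smooth function of $(c,S)$. Hence $(f-f^*)/\nu\to\phi(z)[p_0+zp_1+(z^2-1)p_2]$, where
\[
p_0=\sum_i\pi_i\big(\dot c_{i1}\phi_{u_i}'+\tfrac12\dot S_{i,11}\phi_{u_i}''\big),\quad
p_1=\sum_i\pi_i\big(\dot c_{i2}\phi_{u_i}+\dot S_{i,12}\phi_{u_i}'\big),\quad
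p_2=\tfrac12\sum_i\pi_i\dot S_{i,22}\phi_{u_i}.
\]
It follows that, locally uniformly with all derivatives,
\[
(1-D)/\nu\to F(u,v)=F_0(u)+vF_1(u)+v^2F_2(u),\qquad F_j(u)=\ip{p_j,\phi_u}.
\]

\paragraph{First-order conditions.}
Since $\nabla D$ vanishes at the fitted means, $F_0'(u_i)=F_1(u_i)=0$ for all $i$. For a pair, let $H_i$ be the average of $-\nabla^2D/\nu$ over the segment from $c_i-\delta_i$ to $c_i+\delta_i$. Then
\begin{equation}\label{eq:H}
H_i\delta_i=0,\qquad H_i\to\begin{pmatrix}F_0''(u_i)&F_1'(u_i)\\F_1'(u_i)&2F_2(u_i)\end{pmatrix}.
\end{equation}
Multiply the first row of $H_i\delta_i=0$ by $\delta_{i1}/\nu$. Because the first row of $S_i^*$ is zero, the limit is $F_0''(u_i)\dot S_{i,11}+F_1'(u_i)\dot S_{i,12}=0$. Therefore
\[
2\|p_0\|^2+\|p_1\|^2=\sum_i\pi_i\big(F_0''(u_i)\dot S_{i,11}+F_1'(u_i)\dot S_{i,12}\big)=0 .
\]
So $F_0=F_1=0$, and by linear independence all $\dot c_i$, $\dot S_{i,11}$ and $\dot S_{i,12}$ vanish. Thus $p_2\ne0$. Since $\|p_2\|^2=\frac12\sum_i\pi_i\dot S_{i,22}F_2(u_i)$, some pair $i$ has $\dot S_{i,22}F_2(u_i)>0$.

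\paragraph{An ascent direction.}
For this pair $F_2(u_i)\ne0$ and $F_1'(u_i)=0$, so the second row of \eqref{eq:H} gives $|\delta_{i2}|\le|\delta_{i1}|$ eventually. As $\delta_{i1}^2/\nu\to\dot S_{i,11}=0$, we get $|\delta_i|^2=o(\nu)$. Then $\dot S_{i,22}=\lim(\delta_{i2}^2-\beta_i^2)/\nu\le0$, and so $F_2(u_i)<0$.

In \eqref{eq:hess}, move the two means of this pair in the directions $(0,1)$ and $(0,-1)$. The first term is $-4\nu F_2(u_i)/k+o(\nu)$. The second term is $O(|\delta_i|^2)=o(\nu)$. The Hessian is therefore positive in this direction, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:trap}}

Let $f_\eps$ be the true density at $s=0$. It is a mixture of $k-1$ Gaussians with distinct means, in which $(u_4,0)$ has weight $2/k$. For functions of $(x,z)$ use the inner product $\ip{p,\tilde p}_\eps=\int p\tilde p/f_\eps$. Let $T_\eps$ be the span of $\phi_\theta$, $\partial_u\phi_\theta$ and $\partial_v\phi_\theta$ over the $k-1$ means $\theta$ of $f_\eps$. Let $\Pi_\eps$ be the projection onto the orthogonal complement of $T_\eps$. Define
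\[
h=\phi_{u_4}(x)(z^2-1)\phi(z),\qquad E_\eps(\theta)=\ip{\Pi_\eps h,\phi_\theta}_\eps,\qquad N_\eps(\theta)=\|\Pi_\eps\phi_\theta\|_\eps^2 .
\]
The ratio $E_\eps/\sqrt{N_\eps}$ measures how much a light component at $\theta$ can compensate for merging the fourth pair.

\begin{lemma}[Proved in Appendix~\ref{app:corr}]\label{lem:corr}
There are $b_1,b_2,b_3>0$ such that, for small $\eta$ and then small $\eps$, the function $E_\eps/\sqrt{N_\eps}$ has a nondegenerate local maximizer $\theta^\circ\in[5\eta,6\eta]\times\{0\}$ at which it is positive.
\end{lemma}

The true density is smooth in $s\ge0$, and $f^*=f_\eps+sh/k+O(s^2)$. Let $\lambda_0$ list the means and the $k-2$ free weights of $f_\eps$. Let $f[\lambda]$ be the $(k-1)$-component mixture with parameters $\lambda$. We parameterize Model 2 by
\[
f=(1-s\gamma)\,f[\lambda_0+s\zeta]+s\gamma\,\phi_\theta .
\]
For bounded $(\zeta,\gamma,\theta)$ with $\gamma>0$ and for small $s>0$, these are smooth local coordinates, and all weights are positive. By Taylor's theorem, $\K/s^2$ extends smoothly to $s=0$, where it equals
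\[
W(\zeta,\gamma,\theta)=\tfrac12\big\|h/k-J\zeta-\gamma(\phi_\theta-f_\eps)\big\|_\eps^2 .
\]
Here $J$ is the derivative of $f[\lambda]$ at $\lambda_0$. It is injective, and its range consists of the elements of $T_\eps$ with integral zero.

Since $f_\eps\in T_\eps$ and $\ip{p,f_\eps}_\eps=\int p$, projection onto $T_\eps$ preserves integrals. Minimizing $W$ over $\zeta$ therefore leaves $\frac12\|\Pi_\eps(h/k-\gamma\phi_\theta)\|_\eps^2$. For $\theta$ near $\theta^\circ$, $W$ is a strictly convex quadratic in $(\zeta,\gamma)$. Its minimum is attained at $\gamma=E_\eps(\theta)/(kN_\eps(\theta))>0$ and equals
\[
\frac1{2k^2}\Big(\|\Pi_\eps h\|_\eps^2-\frac{E_\eps(\theta)^2}{N_\eps(\theta)}\Big).
\]
By Lemma~\ref{lem:corr} and the Schur complement formula, $W$ has a critical point with positive definite Hessian at which $\theta=\theta^\circ$ and $\gamma>0$.

The implicit function theorem now gives a nondegenerate local maximizer of $L$ for small $s>0$. Its means are distinct and its weights are positive. One mean is near $\theta^\circ$, whereas every true mean has $u\le\eta$. So the maximizer is spurious.

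Finally, the Jacobian of EM at a stationary point is $I+C^{-1}\nabla^2L$, where $C=-\nabla^2Q$ is positive definite \cite{dlr}. By \eqref{eq:Q}, $C+\nabla^2L$ is positive semidefinite. At a nondegenerate local maximizer the eigenvalues of the Jacobian thus lie in $[0,1)$, so the maximizer attracts a neighborhood. \qed

\subsection{Proof of Lemma \ref{lem:corr}}\label{app:corr}

Let $\omega_i=\prod_{j\ne i}(t_i-t_j)$, where $j$ ranges over all $r$ columns, and choose
\[
b_i=\bigg|\frac{\omega_i(t_i-2)}{3t_i^2-1}\bigg|\qquad(i=1,2,3).
\]

\paragraph{Step 1: the limit $\eps\to0$ with $\eta$ fixed.}
A mean $(u_i,0)$ contributes to $T_\eps$ the functions $\phi_{u_i}$, $\phi_{u_i}'$ and $z\phi_{u_i}$, each multiplied by $\phi(z)$. A pair $(u_i,\pm\beta)$ contributes a space with basis $\phi(z)$ times
\[
\{\phi_{u_i},\phi_{u_i}'\}\cdot\Big\{\cosh\beta z,\ \frac{\sinh\beta z}{\beta}\Big\},\qquad
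\phi_{u_i}\cdot\Big\{\frac{z\sinh\beta z}{\beta},\ \frac{3(\beta z\cosh\beta z-\sinh\beta z)}{\beta^3}\Big\}.
\]
As $\beta\to0$, the four factors in $z$ tend to $1,z,z^2,z^3$. So a basis of $T_\eps$ converges to a linearly independent family with span
\[
\phi(z)\big[V_0\oplus zV_1\oplus(z^2-1)V_2\oplus(z^3-3z)V_2\big],
\]
where
\[
V_0=\spn\{\phi_{u_i},\phi_{u_i}':i\le r\},\quad
V_1=\spn\{\phi_{u_i},\phi_{u_j}':i\le r,\ j\le3\},\quad
V_2=\spn\{\phi_{u_j}:j\le3\}.
\]
The four summands are orthogonal in the limiting inner product. Let $p$ be the component of $\phi_{u_4}$ orthogonal to $V_2$, and put $R(u)=\ip{p,\phi_u}$. Then $\Pi_\eps h\to p(x)(z^2-1)\phi(z)$. Locally uniformly with all derivatives,
\begin{equation}\label{eq:EN}
E_\eps(u,v)\to v^2R(u),\qquad N_\eps\to N_0,\qquad\text{where }N_0(u,0)=\dist(\phi_u,V_0)^2 .
\end{equation}

On the axis we need the next order. Let $A_\eps(u)=E_\eps(u,0)/\eps^2$. By reflection symmetry $E_\eps$ is even in $v$, so $E_\eps=\eps^2A_\eps(u)+v^2B_\eps(u,v)$, where $B_\eps(u,v)\to R(u)$ with all derivatives. Both $E_\eps$ and $\partial_uE_\eps$ vanish at the means of $f_\eps$, and $R(u_i)=0$ for $i\le3$. Hence
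\begin{equation}\label{eq:data}
A_\eps(u_i)\to0\quad(i\le r),\qquad A_\eps'(u_i)\to\begin{cases}-b_i^2R'(u_i),&i\le3,\\0,&i>3.\end{cases}
\end{equation}

Write $f_\eps=f_0(x)\phi(z)(1+\kappa_\eps)$. Then
\[
\frac{\kappa_\eps}{\eps^2}=\sum_{i\le3}\frac{\pi_i\phi_{u_i}}{f_0}\cdot\frac{e^{-\beta_i^2/2}\cosh\beta_iz-1}{\eps^2}\ \to\ \tfrac12\kappa(x)(z^2-1),\qquad 0\le\kappa\le\max_ib_i^2 .
\]
The function $g_\eps=\eps^{-2}\int\Pi_\eps h\,dz$ lies in $V_0$, because $\int h\,dz=0$ and each element of $T_\eps$ integrates over $z$ to an element of $V_0$. Using $\int(z^2-1)^2\phi(z)\,dz=2$, we get
\[
A_\eps(u)=\ip{g_\eps,\phi_u}-\iint\frac{(\Pi_\eps h)\,\phi_u}{f_0}\cdot\frac{\kappa_\eps/\eps^2}{1+\kappa_\eps}\,dx\,dz=\ip{g_\eps-\kappa p,\phi_u}+o(1).
\]
Here $o(1)$ holds locally uniformly with all derivatives. By \eqref{eq:data}, the inner products of $g_\eps$ with a basis of $V_0$ converge. So $g_\eps$ converges to some $g\in V_0$, and
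\[
A_\eps(u)\to A(u):=\ip{g-\kappa p,\phi_u}
\]
with all derivatives. The values $A(u_i)$ and $A'(u_i)$ are the limits in \eqref{eq:data}.

\paragraph{Step 2: the limit $\eta\to0$.}
Put $u=\eta t$ with $t$ bounded. The error terms in this step hold together with their first two derivatives in $t$.

A divided difference of order $j$ of $u\mapsto\phi_u$, at nodes of size $O(\eta)$, tends to $\mathrm{He}_j\phi/j!$, where $\mathrm{He}_j$ is the Hermite polynomial. Since $f_0\to\phi$, these limits are orthogonal and have squared norms $1/j!$.

By Newton's interpolation formula at $u_1,u_2,u_3$, the function $\phi_u$ equals, modulo $V_2$, $\eta^3(t^3-t)$ times a divided difference of order three. Since $t_4^3-t_4=-6$, it follows that
\begin{equation}\label{eq:R}
\|p\|=O(\eta^3),\qquad R(\eta t)=-\eta^6(t^3-t)(1+o(1)).
\end{equation}
In particular $A'(u_i)=\eta^5b_i^2(3t_i^2-1)(1+o(1))$ for $i\le3$.

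Now use the $2r$ nodes $u_1,u_1,\dots,u_r,u_r$. For $j<2r$, let $e_j$ be the divided difference of $u\mapsto\phi_u$ at the first $j+1$ nodes. These form a basis of $V_0$. Let $e(u)$ be the divided difference at all $2r$ nodes and $u$, and let $\Omega(u)=\prod_{i\le r}(u-u_i)$. Newton's formula gives $\phi_u-\Omega(u)^2e(u)\in V_0$. Hence
\begin{equation}\label{eq:N}
\sqrt{N_0(u,0)}=\Omega(u)^2\,\frac{1+o(1)}{\sqrt{(2r)!}}.
\end{equation}
Hermite interpolation of $A$ at the same nodes gives the exact formula
\begin{equation}\label{eq:hermite}
\frac{A(u)}{\Omega(u)^2}=\sum_{i\le3}\frac{A'(u_i)}{\Omega'(u_i)^2(u-u_i)}+\ip{g-\kappa p,e(u)} .
\end{equation}

We bound the last term. The function $t\mapsto A(\eta t)$ has value zero and derivative $O(\eta^6)$ at each $t_i$. So the divided difference $\ip{g-\kappa p,e_j}$ of $A$ is $O(\eta^{6-j})$ for $j<2r$. The Gram matrix of the $e_j$ has an invertible limit, and $\|\kappa p\|=O(\eta^3)$. Thus $\|g\|=O(\eta^{7-2r})$, and the last term of \eqref{eq:hermite} is $O(\eta^{7-2r})$.

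In the sum, $\Omega'(u_i)=\eta^{r-1}\omega_i$. By the choice of $b_i$, for $t\in[5,6]$ the sum equals $\eta^{6-2r}(q(t)+o(1))$, where
\[
q(t)=\sum_{i\le3}\frac{(t_i-2)^2}{(3t_i^2-1)(t-t_i)}=\frac{(t-2)^2}{t^3-t}.
\]
With \eqref{eq:N}, this shows that
\[
\eta^{2r-6}\frac{A(\eta t)}{\sqrt{N_0(\eta t,0)}}\to\sqrt{(2r)!}\;q(t)\qquad\text{in }C^2[5,6].
\]
We have
\[
q'(t)=-\frac{(t-2)(t^3-6t^2+t+2)}{(t^3-t)^2}.
\]
The cubic $t^3-6t^2+t+2$ equals $-18$ at $5$ and $8$ at $6$, and it has positive derivative in between. So $q$ has a nondegenerate positive local maximum in $(5,6)$. For small $\eta$, the function $A/\sqrt{N_0(\cdot,0)}$ therefore has one at some $u^\circ\in(5\eta,6\eta)$. Moreover $R(u^\circ)<0$ by \eqref{eq:R}.

\paragraph{Step 3: the vertical direction.}
Fix such an $\eta$. By Step 1, for small $\eps$ the restriction of $E_\eps/\sqrt{N_\eps}$ to the axis has a nondegenerate positive local maximum at a point $\theta^\circ=(u_\eps,0)$, with $u_\eps\to u^\circ$.

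Near $\theta^\circ$ put $\Psi=\log E_\eps-\frac12\log N_\eps$. This function is even in $v$, so $\partial_v\Psi=\partial_u\partial_v\Psi=0$ at $\theta^\circ$, and
\[
\partial_v^2\Psi(\theta^\circ)=\frac{\partial_v^2E_\eps(\theta^\circ)}{E_\eps(\theta^\circ)}-\frac{\partial_v^2N_\eps(\theta^\circ)}{2N_\eps(\theta^\circ)}.
\]
By \eqref{eq:EN}, the second quotient stays bounded as $\eps\to0$. In the first, the numerator tends to $2R(u^\circ)<0$, and the denominator is positive and $O(\eps^2)$. So $\partial_v^2\Psi(\theta^\circ)<0$ for small $\eps$, and $\theta^\circ$ is a nondegenerate local maximizer in the plane. \qed

\subsection{Completing the proof}

In Lemma~\ref{lem:trap}, take $\eta$ so small that all $|u_i|\le\eta_0$. Then take $\eps$ and $s$ so small that all $\beta_i<\beta_0$. Lemma~\ref{lem:benign} also applies, and we obtain distinct true means for which both (a) and (b) hold.

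Property (b) persists under small changes of the true means, by the implicit function theorem. Suppose that (a) fails along a sequence of true means converging to ours. By Lemma~\ref{lem:bounded}, a subsequence of the offending second-order points converges to a second-order point of our mixture. By (a), this limit is a permutation of the truth. The Hessian there is minus the Fisher information, which is negative definite because the means are distinct. So the perturbed log-likelihoods are strictly concave on a fixed ball around the limit. Their only stationary point in that ball is the corresponding permutation of their own true means. This is a contradiction, so (a) persists as well. \qed

\section{Proof of Theorem \ref{thm:sample}}

With probability tending to one, the sample average of the absolute value of each coordinate is at most $2$. All iterates after the first step then lie in $\mathcal B=[-2,2]^d$. By the uniform law of large numbers, the empirical log-likelihood $L_n$, its first two derivatives in $\theta$, and the empirical EM maps converge in probability to their population versions, uniformly for $\theta$ in compact sets and $w$ in the simplex.

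For Model 1, $\theta^*$ is the unique stationary point of $L$, and it is nondegenerate. So, with probability tending to one, $L_n$ has a unique stationary point, and this point tends to $\theta^*$ in probability. It is the maximizer of $L_n$, because $L_n\to-\infty$ as $|\theta|\to\infty$. The ascent argument of Appendix~\ref{app:one} shows that \SEM{1} converges to it from every start.

For Model 2, apply \eqref{eq:below} and Lemma~\ref{lem:wall}. The population iterates stay in the initial open orthant up to a finite time at which $L$ strictly exceeds its supremum over $\{\theta\in\mathcal B:\prod_i\theta_i=0\}$ and all $w$. With probability tending to one, the same holds for the sample-based iterates and $L_n$. The segment argument in the proof of Lemma~\ref{lem:wall}, applied to $L_n$ on the convex set $\mathcal B$, keeps all later iterates in that orthant. \qed

\end{document}
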